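\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,a4wide}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Err}{\mathrm{Err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Random Stepsizes Are Necessary and Sufficient beyond Linear TD(0):\\
Simultaneous Robust and Fast Rates for Q-Learning and Monotone Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unprojected stochastic approximation with a nonlinear monotone mean field, driven by one Markov trajectory with mixing time $\tau$. The main example is Q-learning with linear features for optimal stopping. For linear TD(0), Lee and Orabona showed that one deterministic stepsize sequence gives both a curvature-free rate and a fast rate. We show that without linearity, attaining both optimal rates requires \emph{random} stepsizes.
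First, we give a halving schedule with $O(\log T)$ random multipliers that does not use the curvature $\omega$. Its last iterate has mean-square error $O(\min\{\sqrt{\tau/T},\ \tau\log T/(\omega T)\})$, for every monotone Lipschitz mean field. For optimal stopping with effective horizon $H$ and smallest feature eigenvalue $\lambda$, the value error is $O(\min\{H\sqrt{\tau/T},\ H^2\tau\log T/(\lambda T)\})$.
Second, when $\tau\ge H$, no choice of stepsizes and averaging weights improves either term, including the logarithm.
Third, every deterministic stepsize sequence, with any averaging, loses a factor $\Omega(H^{1/6})$, which can be a power of $T$.
\end{abstract}

\section{Introduction}

Value-based reinforcement learning runs on recursions $\theta_{t+1}=\theta_t+\eta_t g(\theta_t,Z_t)$, where the data $Z_t$ come from a single trajectory. For TD(0) with linear features, $g$ is affine in $\theta$. Once a decision is optimized, as in Q-learning, a maximum enters $g$ and linearity is lost. In both cases the best stepsize depends on the curvature $\omega$ of the mean dynamics, which is unknown and may be tiny.

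\paragraph{Robust and fast rates.}
\citet{bhandari} proved two kinds of guarantee, both for projected TD(0) and for Q-learning in optimal stopping. Steps of order $1/\sqrt T$ give a \emph{robust} rate $\widetilde O(1/\sqrt T)$. Steps of order $1/(\omega t)$ give a \emph{fast} rate $\widetilde O(1/(\omega T))$. For linear TD(0), \citet{lo26} showed that there is no need to choose. One $\omega$-free stepsize sequence with Polyak--Ruppert averaging achieves $\widetilde O(\min\{\tau/\sqrt T,\ \tau^2/(\omega T)\})$ without projections. They left open the right dependence on the mixing time $\tau$ and on the discount factor.

Their fast rate uses the fact that an affine map commutes with averaging. Without it there are two obstacles. First, a maximum turns fluctuations of size $\sqrt{\eta_t}$ into an upward bias of the same size, and averaging preserves this bias. One can remove it by ending with very small steps and reporting the last iterate. This exposes the second obstacle: the value error is not monotone along the mean dynamics. It can have short, tall spikes, which averaging used to hide. We prove that no deterministic schedule avoids both obstacles, and that a little randomness does.

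\paragraph{Our approach: a random cool-down.}
We halve the stepsize $O(\log T)$ times and multiply each level by an independent uniform number in $[1,2]$. The noise of one stage is carried to the end of the run by the mean flow. Monotonicity bounds the time integral of its squared effect on the error. Because the remaining flow time is random, this integral bound becomes a bound at the last iterate. We obtain three results.
\begin{itemize}
\item One random schedule gives the robust and the fast rate for every monotone Lipschitz mean field, without projection, averaging or knowledge of $\omega$ (Theorem~\ref{thm:upper}).
\item For Q-learning in optimal stopping, both rates are optimal over stepsizes and averaging weights, jointly in the sample size, mixing time, horizon and curvature (Theorem~\ref{thm:lower}).
\item On the same problems, deterministic stepsizes lose a power of the horizon (Theorem~\ref{thm:det}).
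\end{itemize}

\section{Related Work}

We review the origins of the problem and of our tools here, and compare rates in Section~\ref{sec:comparison}.

For unprojected linear TD(0) with Markovian data, fast rates were proved by \citet{srikant}, \citet{samsonov} and \citet{durmus}, and a robust rate by \citet{lo25}. \citet{lo26} obtained both at once. \citet{li26} analyzed the last iterate under exponentially decaying steps. For i.i.d.\ data, \citet{kobeissi} proved a $1/T$ rate that does not involve the smallest feature eigenvalue.

Q-learning with linear features for optimal stopping is due to \citet{tvr}. For general control, convergence needs a condition on the behavior policy \citep{melo}. \citet{chen} gave finite-time bounds under such a condition, with curvature-dependent stepsizes.

In convex minimization, halving schedules are known to be nearly optimal \citep{ge,wang}, and stages of geometrically decreasing length remove a logarithm from the last iterate \citep{jain}. Our stage lengths combine these two designs. Last-iterate proofs for general convex functions compare objective values at different iterates \citep{shamir}. Our problems have no objective, and randomization replaces that step. Randomness has been used elsewhere to choose the output \citep{ghadimi}, to smooth a nonsmooth objective \citep{cutkosky}, and to accelerate gradient descent \citep{altschuler}.

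Comparing iterates with a flow, and treating Markov noise with a Poisson equation, are classical \citep{bmp}. So is transporting local errors by the exact flow \citep{hairer}. Our lower bounds exploit overestimation \citep{thrun}. \citet{zhang} identified the $\sqrt\eta$ bias of nonsmooth stochastic approximation with constant steps, and \citet{licai} used overestimation to prove a lower bound for tabular Q-learning.

\section{Setting and Assumptions}

We consider the recursion
\begin{equation}\label{eq:sa}
\theta_{t+1}=\theta_t+\eta_t\,g(\theta_t,Z_t),\qquad 0\le t<T,
\end{equation}
started at a fixed $\theta_0\in\R^d$. The letters $c,C$ denote positive universal constants that may change from line to line.

\begin{assumption}[Mixing and Lipschitz updates]\label{ass:mix}
$(Z_t)$ is a finite Markov chain with kernel $P$, stationary law $\pi$ and any initial law. For some $\tau\ge1$,
\[
\max_z\norm{P^k(z,\cdot)-\pi}_{\mathrm{TV}}\le4\cdot2^{-k/\tau},\qquad k\ge0 .
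\]
Each $g(\cdot,z)$ is $L$-Lipschitz, and the mean field $\bar g(\theta)=\E_\pi g(\theta,Z)$ has a zero $\theta^*$.
\end{assumption}

\begin{assumption}[Monotone mean field]\label{ass:mono}
There are a pseudometric $\rho$ on $\R^d$ and a number $\omega\ge0$ such that, for all $\theta,\theta'$,
\[
-\ip{\bar g(\theta)-\bar g(\theta')}{\theta-\theta'}\ \ge\ \max\bigl\{\rho(\theta,\theta')^2,\ \omega\norm{\theta-\theta'}^2\bigr\}.
\]
\end{assumption}

We measure error by $\rho(\cdot,\theta^*)^2$. The algorithm knows neither $\rho$ nor $\omega$, and we read $1/0$ as $\infty$. The assumptions imply $\omega\le L$ and $\rho(\theta,\theta')^2\le L\norm{\theta-\theta'}^2$. Set
\[
\sigma=\max_z\norm{g(\theta^*,z)},\qquad R=\max\{\norm{\theta_0-\theta^*},\ \sigma/L\}.
\]

\paragraph{TD learning and Q-learning.}
Let $Z_t=(x_t,x_{t+1})$ for a chain $(x_t)$ with stationary law $D$. Let $Q_\theta(x)=\phi(x)^\top\theta$ with $\norm{\phi(x)}\le\phi_\infty$. Write $\norm{\cdot}_D$ for the $L^2(D)$ norm and $\lambda$ for the smallest eigenvalue of $\E_D[\phi\phi^\top]$. A \emph{semi-gradient method} has
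\[
g(\theta,z)=\bigl(Y(\theta,z)-Q_\theta(x)\bigr)\phi(x),\qquad z=(x,x'),
\]
where the target $Y(\cdot,z)$ is $\phi_\infty$-Lipschitz and, for some $\gamma<1$,
\begin{equation}\label{eq:contract}
\E_\pi\bigl(Y(\theta,Z)-Y(\theta',Z)\bigr)^2\le\gamma^2\norm{Q_\theta-Q_{\theta'}}_D^2 .
\end{equation}
The projected target is then a contraction on the span of the features, so $\theta^*$ exists. Put $H=1/(1-\gamma)$. By Cauchy--Schwarz we may take
\begin{equation}\label{eq:semi}
L=2\phi_\infty^2,\qquad \rho(\theta,\theta')^2=\norm{Q_\theta-Q_{\theta'}}_D^2/H,\qquad\omega=\lambda/H .
\end{equation}
There are three standard examples.
\begin{itemize}
\item \emph{TD(0)} has $Y=r(x,x')+\gamma Q_\theta(x')$. Here $\bar g(\theta)=b-A\theta$, so we may also take $\rho^2=(\theta-\theta')^\top A(\theta-\theta')$. Then $\rho(\theta,\theta^*)^2$ is the Dirichlet potential used by \citet{lo26}.
\item \emph{Q-learning for optimal stopping} has $Y=r(x)+\gamma\max\{r_{\rm stop}(x'),Q_\theta(x')\}$. Condition~\eqref{eq:contract} always holds, because $x'$ also has law $D$.
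\item \emph{Q-learning for control} takes $x$ to be a state--action pair and maximizes over the next action. Then \eqref{eq:contract} is a real restriction, of the kind imposed by \citet{melo} and \citet{chen}.
\end{itemize}

\paragraph{The random schedule.}
Fix $T\ge2$ and a base step $\eta>0$. Split the $T$ updates into $K=\lceil\log_4T\rceil$ consecutive stages of lengths
\[
n_k=\Bigl\lfloor\frac T2\Bigl(2^{-k}+\frac1K\Bigr)\Bigr\rfloor\quad(2\le k\le K),\qquad n_1=T-\sum_{k\ge2}n_k .
\]
Draw $U_1,\dots,U_K$ uniformly from $[1,2]$, independently of each other and of the data. Throughout stage $k$ use
\begin{equation}\label{eq:schedule}
\eta_t=U_k\alpha_k,\qquad\alpha_k=2^{-k}\eta .
\end{equation}
Every realization of this sequence is non-increasing and bounded by $\eta$.

\section{Main Results}

We first state the upper bound. We then show that it cannot be improved, and that it is out of reach for deterministic stepsizes.

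\subsection{Simultaneous Robust and Fast Rates for the Last Iterate}

\begin{theorem}[One random schedule suffices]\label{thm:upper}
Under Assumptions~\ref{ass:mix} and~\ref{ass:mono}, run \eqref{eq:sa} with the schedule \eqref{eq:schedule} and $\eta\le1/(64L\sqrt{\tau T})$. Then
\[
\E\rho(\theta_T,\theta^*)^2\le C\,\frac{\norm{\theta_0-\theta^*}^2}{\eta T}\,e^{-\omega\eta T/4}+C\tau L^2R^2\min\Bigl\{\eta,\ \frac{\log T}{\omega T}\Bigr\}.
\]
In particular, $\eta=1/(64L\sqrt{\tau T})$ gives
\begin{equation}\label{eq:both}
\E\rho(\theta_T,\theta^*)^2\le CR^2\min\Bigl\{L\sqrt{\frac\tau T},\ \frac{L^2\tau\log T}{\omega T}\Bigr\}.
\end{equation}
\end{theorem}

\begin{corollary}[Value error]\label{cor:value}
For a semi-gradient method, the choice $\eta=1/(128\phi_\infty^2\sqrt{\tau T})$ gives
\[
\E\norm{Q_{\theta_T}-Q_{\theta^*}}_D^2\le\mathcal E(T):=CR^2\min\Bigl\{\phi_\infty^2H\sqrt{\frac\tau T},\ \frac{\phi_\infty^4H^2\tau\log T}{\lambda T}\Bigr\}.
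\]
Let $m\ge32\log(1/\delta)$ be odd and $T\ge2m$. Make $m$ runs of length $\lfloor T/m\rfloor$ on consecutive pieces of the trajectory, each from $\theta_0$ with fresh multipliers. With probability at least $1-\delta$, the pointwise median $\widehat Q$ of the $m$ estimates satisfies $\|\widehat Q-Q_{\theta^*}\|_D^2\le32\,\mathcal E(\lfloor T/m\rfloor)$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:upper}. Appendix~\ref{app:free} removes $\tau$ from the schedule for TD(0) and optimal stopping.

\paragraph{Proof Sketch.}
Stage $k$ lasts a flow time of order $h_k=n_k\alpha_k$. At its end, the iterate is within mean-square distance $O(\tau\alpha_kh_k)$ of the mean flow started at its beginning. Let both points follow the flow until the end of the run. By monotonicity, the time integral of $\rho^2$ between them is $O(\tau\alpha_kh_k)$. The time that remains is independent of both points and has density $O(1/h_k)$. Stage $k$ therefore contributes $O(\sqrt{\tau\alpha_k})$ to the root-mean-square error.

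These contributions form a geometric series, which gives the robust rate. Curvature damps the $k$th term by $e^{-c\omega h_k}$. This suppresses the stages with $\alpha_k\gg K/(\omega T)$ and gives the fast rate.

\subsection{Optimality of Both Rates}

Let $H\ge2$ be an integer and $\tau\ge H$. Let $\cP(H,\tau)$ be the class of optimal stopping problems, observed along one trajectory, with discount $1-1/H$ and mixing parameter $\tau$, normalized by $\phi_\infty\le1$, $\norm{\theta_0-\theta^*}\le1$ and $\sigma\le1$.

A \emph{rule} consists of stepsizes $\eta_0,\dots,\eta_{T-1}\in[0,1/2]$ and weights $w_0,\dots,w_T\ge0$ that sum to one. They may depend on $(T,H,\tau)$ and may be random, but are independent of the data. The rule runs Q-learning, outputs $\hat\theta=\sum_tw_t\theta_t$, and has error
\[
\Err=\E\norm{Q_{\hat\theta}-Q_{\theta^*}}_D^2 .
\]
Rules include last iterates, tail averages, cyclic schedules and data dropping. By Corollary~\ref{cor:value}, one rule achieves on all of $\cP(H,\tau)$
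\begin{equation}\label{eq:target}
\Err\le C\min\Bigl\{H\sqrt{\frac\tau T},\ \frac{H^2\tau\log T}{\lambda T}\Bigr\}.
\end{equation}

\begin{theorem}[Lower bounds for all rules]\label{thm:lower}
Each of the following holds with problems in $\cP(H,\tau)$ that have four states and two features.
\begin{enumerate}
\item[(i)] For every $\lambda_0\in(0,1/2]$ there is a problem with $\lambda\ge\lambda_0$ on which every rule has
\[
\Err\ge c\min\Bigl\{1,\ H\sqrt{\frac\tau T},\ \frac{H^2\tau}{\lambda_0T}\Bigr\}.
\]
\item[(ii)] If $T\ge H^2\tau$, then for every rule there is a problem on which
\[
\Err\ge c\,\frac{H^2\tau}{\lambda T}\log\frac{T}{H^2\tau}.
\]
\item[(iii)] There is a problem with $\lambda=1/2$ on which every rule whose stepsizes are all at least $\eta_{\min}$ has $\Err\ge c\min\{1,H\tau\eta_{\min}\}$.
\end{enumerate}
\end{theorem}

Part (i) covers rules tuned with full knowledge of the problem. Part (ii) shows that, for $T\ge(H^2\tau)^2$, a rule that does not know $\lambda$ must pay the logarithm in \eqref{eq:target}. Part (iii) shows that the theorem of \citet{lo26} does not extend to Q-learning. Their stepsizes leave an error of order at least $1/(\sqrt T\log T)$ at constant curvature, however the iterates are averaged.

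\paragraph{Proof Sketch.}
One feature has norm $1$, and the other has norm $\sqrt\mu$. Noise makes the first coordinate fluctuate around the stopping threshold, and the maximum passes the positive part of this fluctuation to the second. To forget its initial squared error $\mu$, the second coordinate needs total step mass $H/\mu$. A typical step is then at least $H/(\mu T)$, and such steps create a squared bias of order $H^2\tau/(\mu T)$. The initial error and the bias have the same sign, so averaging cannot cancel them. Appendix~\ref{app:lower} proves this for arbitrary sequences.

\subsection{Deterministic Stepsizes Do Not Suffice}

\begin{theorem}[Randomization is necessary]\label{thm:det}
Let $T\ge\tau^3H^{11}$ and $\Gamma\ge1$. Suppose that a rule with deterministic stepsizes satisfies
\[
\Err\le\Gamma\min\Bigl\{H\sqrt{\frac\tau T},\ \frac{H^2\tau}{\lambda T}\Bigr\}
\]
on every problem in $\cP(H,\tau)$. Then $\Gamma\ge cH^{1/6}$.
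\end{theorem}

For $\tau=H$ and $T=H^{14}$, this loss is a power of $T$, whereas the random schedule has $\Gamma=O(\log T)$. The weights in Theorem~\ref{thm:det} may be random, so returning a random iterate does not help.

\paragraph{Proof Sketch.}
To be fast at constant curvature, a rule must place its weight after long stretches of tiny steps. Few such stretches fit in $T$ updates, so the weight sits near a few values of the flow time $\sum_{j<t}\eta_j$. The robust rate forces these values to be at most about $\sqrt{T/\tau}$. Since they are known in advance, we can hide the initial error in a line of rarely visited states. The error travels along the line and reaches a frequently visited state just when the rule reads its output. The details are in Appendix~\ref{app:det}.

\section{Detailed Comparison with Prior Results}\label{sec:comparison}

We take $\phi_\infty=1$ and omit the factor $R^2$.

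\paragraph{Prior work on nonlinear updates.}
\citet{bhandari} need a projection and a different stepsize for each rate, and their fast stepsize uses $\omega$. \citet{chen} avoid the projection but also use the curvature. We know of no earlier result that gives both rates with one schedule for these methods. Theorem~\ref{thm:lower} also separates them from linear TD(0). Taking $H=\tau=2$ shows that no rule gives Q-learning a curvature-free $1/T$ rate, of the kind proved by \citet{kobeissi} for TD(0) with i.i.d.\ data.

\paragraph{Prior work on linear TD(0).}
At fixed confidence, the rates of \citet{lo26} are $\tau\log T/\sqrt T$ and $\tau^2\log^2T/(\omega T)$. For the same potential, \eqref{eq:both} gives $\sqrt{\tau/T}$ and $\tau\log T/(\omega T)$. Fast rates linear in $\tau$ were previously obtained with data dropping \citep{samsonov} or with curvature-dependent steps \citep{durmus}. The parameter-free Markovian bound of \citet{li26} uses regularization and has a factor exponential in the mixing parameters. The $\tau$-free bound of \citet{lo26} is doubly exponential in $\tau$, while ours (Theorem~\ref{thm:free}) is polynomial.

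The guarantee of \citet{lo26} is stronger in two respects. It holds with high probability for a single run, whereas we use a median of runs and control only the value error. It also holds for all $T$ at once. For Q-learning this is impossible with a fixed non-increasing sequence. Indeed, by Theorem~\ref{thm:lower}(iii), a fast rate for all $T$ forces $\eta_T=\widetilde O(1/T)$. The total step mass is then polylogarithmic, and Lemma~\ref{lem:bias}(a) gives a problem with error $1/\mathrm{polylog}\,T$.

\paragraph{Scope of the lower bounds.}
Theorems~\ref{thm:lower} and~\ref{thm:det} concern the recursion \eqref{eq:sa} with data-independent steps in $[0,1/2]$. They are not bounds for all estimators. They use the maximum, so they do not apply to linear TD(0) alone. The optimal dependence on $H$ when $\tau<H$ remains open, as does the exact loss of deterministic schedules.

\begin{thebibliography}{99}\small
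\bibitem[Altschuler and Parrilo(2024)]{altschuler} J.~Altschuler and P.~Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.
\bibitem[Benveniste et~al.(1990)]{bmp} A.~Benveniste, M.~M\'etivier, and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem[Bhandari et~al.(2018)]{bhandari} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem[Chen et~al.(2022)]{chen} Z.~Chen, S.~Zhang, T.~Doan, J.-P.~Clarke, and S.~T.~Maguluri. Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. \emph{Automatica}, 2022.
\bibitem[Cutkosky et~al.(2023)]{cutkosky} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
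\bibitem[Durmus et~al.(2025)]{durmus} A.~Durmus, E.~Moulines, A.~Naumov, and S.~Samsonov. Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of linear stochastic approximation. \emph{Math. Oper. Res.}, 2025.
\bibitem[Ge et~al.(2019)]{ge} R.~Ge, S.~Kakade, R.~Kidambi, and P.~Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. \emph{NeurIPS}, 2019.
\bibitem[Ghadimi and Lan(2013)]{ghadimi} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 2013.
\bibitem[Hairer et~al.(1993)]{hairer} E.~Hairer, S.~N{\o}rsett, and G.~Wanner. \emph{Solving Ordinary Differential Equations I}. Springer, 1993.
\bibitem[Jain et~al.(2019)]{jain} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{COLT}, 2019.
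\bibitem[Kobeissi and Berthier(2026)]{kobeissi} Z.~Kobeissi and \'E.~Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d.\ samples. arXiv:2606.05967, 2026.
\bibitem[Lee and Orabona(2025)]{lo25} W.-C.~Lee and F.~Orabona. A robust $\widetilde{\mathcal O}(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation. arXiv:2506.01052, 2025.
\bibitem[Lee and Orabona(2026)]{lo26} W.-C.~Lee and F.~Orabona. A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981, 2026.
\bibitem[Li et~al.(2024)]{licai} G.~Li, C.~Cai, Y.~Chen, Y.~Wei, and Y.~Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. \emph{Oper. Res.}, 2024.
\bibitem[Li et~al.(2026)]{li26} Y.~Li, M.~Schmidt, R.~Babanezhad, and S.~Vaswani. Towards parameter-free temporal difference learning. arXiv:2603.02577, 2026.
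\bibitem[Melo et~al.(2008)]{melo} F.~Melo, S.~Meyn, and M.~I.~Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Samsonov et~al.(2024)]{samsonov} S.~Samsonov, D.~Tiapkin, A.~Naumov, and E.~Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. \emph{COLT}, 2024.
\bibitem[Schapire and Warmuth(1996)]{schapire} R.~Schapire and M.~Warmuth. On the worst-case analysis of temporal-difference learning algorithms. \emph{Mach. Learn.}, 1996.
\bibitem[Shamir and Zhang(2013)]{shamir} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem[Srikant and Ying(2019)]{srikant} R.~Srikant and L.~Ying. Finite-time error bounds for linear stochastic approximation and TD learning. \emph{COLT}, 2019.
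\bibitem[Szarek(1976)]{szarek} S.~Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 1976.
\bibitem[Thrun and Schwartz(1993)]{thrun} S.~Thrun and A.~Schwartz. Issues in using function approximation for reinforcement learning. \emph{Connectionist Models Summer School}, 1993.
\bibitem[Tsitsiklis and Van~Roy(1999)]{tvr} J.~Tsitsiklis and B.~Van~Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. \emph{IEEE Trans. Automat. Control}, 1999.
\bibitem[Wang et~al.(2021)]{wang} X.~Wang, S.~Magn\'usson, and M.~Johansson. On the convergence of step decay step-size for stochastic optimization. \emph{NeurIPS}, 2021.
\bibitem[Zhang et~al.(2024)]{zhang} Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. \emph{SIGMETRICS}, 2024.
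\end{thebibliography}

\appendix

\section{Flow and Poisson Toolkit}

Assumptions~\ref{ass:mix} and~\ref{ass:mono} hold throughout this appendix. Let $\Psi_s$ be the flow of $\dot y=\bar g(y)$. It exists for all $s\ge0$ because $\bar g$ is Lipschitz, and it fixes $\theta^*$. Assumption~\ref{ass:mono} gives
\begin{equation}\label{eq:energy}
\frac{d}{ds}\norm{\Psi_s\theta-\Psi_s\theta'}^2\le-2\max\bigl\{\rho(\Psi_s\theta,\Psi_s\theta')^2,\ \omega\norm{\Psi_s\theta-\Psi_s\theta'}^2\bigr\}.
\end{equation}
Define $G(\theta)=\sigma+L\norm{\theta-\theta^*}$. Then $\norm{g(\theta,z)}\le G(\theta)$ and $G(\Psi_s\theta)\le G(\theta)$.

\subsection{Observing the flow at a random time}

\begin{lemma}\label{lem:random}
Let $(\theta,\theta')$ be a random pair. Let $s$ be an independent random time with $s\ge h>0$ and density at most $1/h$. Then
\[
\E\rho(\Psi_s\theta,\Psi_s\theta')^2\le\frac{e^{-2\omega h}}{2h}\,\E\norm{\theta-\theta'}^2 .
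\]
\end{lemma}

\begin{proof}
Condition on the pair. Using each of the two bounds in \eqref{eq:energy} once, the conditional expectation is at most
\[
\frac1h\int_h^\infty\rho(\Psi_s\theta,\Psi_s\theta')^2\,ds\le\frac{\norm{\Psi_h\theta-\Psi_h\theta'}^2}{2h}\le\frac{e^{-2\omega h}}{2h}\norm{\theta-\theta'}^2.\qedhere
\]
\end{proof}

\subsection{Tracking the flow under Markov noise}

\begin{lemma}\label{lem:track}
Run \eqref{eq:sa} from a fixed $\theta_0$, with any initial law for the chain. Let the steps $\eta_0,\dots,\eta_{n-1}\in[0,\beta]$ be deterministic with sum $s$. If $\beta L\le1$ and $32L\sqrt{\tau\beta s}\le1$, then
\[
\E\norm{\theta_n-\Psi_s\theta_0}^2\le1024\,\tau\beta s\,G(\theta_0)^2 .
\]
\end{lemma}

\begin{proof}
Put
\[
y_j=\Psi_{\eta_0+\dots+\eta_{j-1}}\theta_0,\qquad d_j=\theta_j-y_j,\qquad W_j=G(\theta_0)+L\norm{d_j},\qquad\tilde g_\theta=g(\theta,\cdot)-\bar g(\theta).
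\]
The flow moves with speed at most $G(\theta_0)$. Hence
\[
G(\theta_j)\le W_j,\qquad G(\theta_{j+1})\le2W_j,\qquad\norm{d_{j+1}-d_j}\le2\eta_jW_j,
\]
and $\norm{y_{j+1}-y_j-\eta_j\bar g(y_j)}\le LG(\theta_0)\eta_j^2/2$. Since $\ip{d_j}{\bar g(\theta_j)-\bar g(y_j)}\le0$, expanding the square gives
\begin{equation}\label{eq:onestep}
\norm{d_{j+1}}^2\le\norm{d_j}^2+2\eta_j\ip{d_j}{\tilde g_{\theta_j}(Z_j)}+5\eta_j^2W_j^2 .
\end{equation}

Fix $m\le n$ and define
\[
u_{j,\theta}=\sum_{i=j}^{m-1}\eta_iP^{i-j}\tilde g_\theta .
\]
These functions solve the finite-horizon Poisson equation $\eta_j\tilde g_\theta=u_{j,\theta}-Pu_{j+1,\theta}$, with $u_{m,\theta}=0$. For any vector-valued $f$, mixing gives $\|P^kf-\pi f\|_\infty\le8\cdot2^{-k/\tau}\norm f_\infty$. Also $\sum_{k\ge0}2^{-k/\tau}\le2\tau$. Therefore
\begin{equation}\label{eq:poisson}
\norm{u_{j,\theta}}_\infty\le16\tau\beta\,G(\theta),\qquad\norm{u_{j,\theta}-u_{j,\theta'}}_\infty\le16\tau\beta L\norm{\theta-\theta'} .
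\end{equation}

Let $F_j=\ip{d_j}{u_{j,\theta_j}(Z_j)}$, so that $F_0=F_m=0$. By the Markov property,
\[
\eta_j\E\ip{d_j}{\tilde g_{\theta_j}(Z_j)}=\E\bigl[F_j-\ip{d_j}{u_{j+1,\theta_j}(Z_{j+1})}\bigr].
\]
By \eqref{eq:poisson}, the last inner product differs from $F_{j+1}$ by at most
\[
16\tau\beta\bigl(\norm{d_{j+1}-d_j}G(\theta_{j+1})+L\norm{d_j}\norm{\theta_{j+1}-\theta_j}\bigr)\le80\tau\beta\eta_jW_j^2 .
\]
Summing \eqref{eq:onestep} now gives $\E\norm{d_m}^2\le165\tau\beta\sum_{j<m}\eta_j\E W_j^2$. The quantity $X=\max_{m\le n}\E\norm{d_m}^2$ is finite, and it satisfies
\[
X\le330\tau\beta s\,\bigl(G(\theta_0)^2+L^2X\bigr).
\]
The claim follows because $330\tau\beta sL^2\le1/2$.
\end{proof}

\section{Convergence Rates: Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $h_k=n_k\alpha_k$. Since $T\ge2K$, the stage lengths satisfy $n_1\ge T/4$, $n_k\ge T/(4K)$ and $n_k\le8n_{k+1}$. Also $2^K\ge\sqrt T$ and $\eta\le1/(64L\sqrt T)$. Thus
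\begin{equation}\label{eq:h}
h_1\ge\frac{\eta T}8,\qquad h_k\ge\frac{\alpha_kT}{4K},\qquad h_k\le16h_{k+1},\qquad Lh_K\le1 .
\end{equation}
Let $\vartheta_k$ be the iterate at the end of stage $k$, with $\vartheta_0=\theta_0$. Let $\vartheta_k'=\Psi_{U_kh_k}\vartheta_{k-1}$ be the point that the flow would reach in that stage. We write $\norm{\cdot}_{L^2}$ for the root-mean-square norm of a random variable or vector.

\paragraph{Step 1: stability.}
Condition on the multipliers and on the chain up to the start of stage $k$. Apply Lemma~\ref{lem:track} with $\beta=2\alpha_k$ and $s=U_kh_k\le2h_k$. Its hypotheses hold because
\[
64L\sqrt{\tau\alpha_kh_k}\le64L\alpha_k\sqrt{\tau T}\le2^{-k}.
\]
We obtain
\begin{equation}\label{eq:dev}
\norm{\vartheta_k-\vartheta_k'}_{L^2}\le64\sqrt{\tau\alpha_kh_k}\,\norm{G(\vartheta_{k-1})}_{L^2}.
\end{equation}
Since $G(\vartheta_k)\le G(\vartheta_{k-1})+L\norm{\vartheta_k-\vartheta_k'}$, we get $\norm{G(\vartheta_k)}_{L^2}\le(1+2^{-k})\norm{G(\vartheta_{k-1})}_{L^2}$. Hence $\norm{G(\vartheta_k)}_{L^2}\le2eLR$ for all $k$, and
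\begin{equation}\label{eq:dev2}
\E\norm{\vartheta_k-\vartheta_k'}^2\le C\tau L^2R^2\alpha_kh_k .
\end{equation}

\paragraph{Step 2: transport to the final time.}
Let $s_k=\sum_{i>k}U_ih_i$. Then $\Psi_{s_k}\vartheta_k'=\Psi_{s_{k-1}}\vartheta_{k-1}$ and $\Psi_{s_K}\vartheta_K=\theta_T$. The triangle inequality gives
\begin{equation}\label{eq:fan}
\rho(\theta_T,\theta^*)\le\rho(\Psi_{s_0}\theta_0,\theta^*)+\sum_{k=1}^K\rho_k,\qquad\rho_k=\rho(\Psi_{s_k}\vartheta_k,\Psi_{s_k}\vartheta_k').
\end{equation}
The pair $(\vartheta_k,\vartheta_k')$ is a function of the data and $U_1,\dots,U_k$, so it is independent of $s_k$. For $k<K$, the time $s_k$ is a uniform variable on $[h_{k+1},2h_{k+1}]$ plus an independent nonnegative one. Lemma~\ref{lem:random} therefore applies with $h=h_{k+1}$. Together with \eqref{eq:h} and \eqref{eq:dev2}, it gives
\begin{equation}\label{eq:rhok}
\E\rho_k^2\le C\tau L^2R^2\alpha_k\,e^{-\omega h_k/8}\le C\tau L^2R^2\alpha_k\,e^{-2b\alpha_k},\qquad b=\frac{\omega T}{64K}.
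\end{equation}
The same bound holds for $k=K$, because $\rho_K^2\le L\norm{\vartheta_K-\vartheta_K'}^2$ and $\omega h_K\le Lh_K\le1$. Applying Lemma~\ref{lem:random} to the pair $(\theta_0,\theta^*)$ gives
\[
\E\rho(\Psi_{s_0}\theta_0,\theta^*)^2\le\frac{4\norm{\theta_0-\theta^*}^2}{\eta T}\,e^{-\omega\eta T/4}.
\]

\paragraph{Step 3: summation.}
We claim that
\begin{equation}\label{eq:sum}
\sum_k\sqrt{\alpha_k}\,e^{-b\alpha_k}\le C\min\{\sqrt\eta,\ b^{-1/2}\}.
\end{equation}
The first bound is a geometric series. For the second, the terms with $b\alpha_k\le1$ sum to at most $Cb^{-1/2}$. Each remaining term is at most $b^{-1/2}(b\alpha_k)^{-1/2}$, and these also form a geometric series. Minkowski's inequality in \eqref{eq:fan} now proves the first claim of the theorem. Bound \eqref{eq:both} follows from $e^{-x}\le\min\{1,1/x\}$.\qed

\begin{proof}[Proof of Corollary~\ref{cor:value}]
The first claim is \eqref{eq:both} combined with \eqref{eq:semi}. The second is the median trick \citep{ny}, applied at each state.

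Call a run good if its squared error is at most $8\mathcal E(\lfloor T/m\rfloor)$. The first claim holds for any initial state. So, given the past, each run is good with probability at least $7/8$. By the Azuma--Hoeffding inequality, at least $3m/4$ runs are good with probability at least $1-e^{-m/32}\ge1-\delta$.

Work on this event and fix $x$. At least $m/2$ of the estimates $Q_i(x)$ are at least as far from $Q_{\theta^*}(x)$ as their median is, and at least $m/4$ of these come from good runs. Hence
\[
|\widehat Q(x)-Q_{\theta^*}(x)|^2\le\frac4m\sum_{i\text{ good}}|Q_i(x)-Q_{\theta^*}(x)|^2 .
\]
Integrating against $D$ finishes the proof.
\end{proof}

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{The four-state problem}

For $\mu\in(0,1]$, define the problem $\cM(\mu)$ as follows. A state is a pair $x=(b,\xi)$ with a phase $b\in\{1,2\}$ and a sign $\xi\in\{\pm1\}$. At each step, independently, the phase is redrawn uniformly with probability $1/H$ and the sign is redrawn uniformly with probability $1/\tau$. The chain starts from its stationary law, which is uniform.

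For $k\ge1$, the total variation distance of $Z_k$ from stationarity, given $Z_0$, is at most $2e^{-(k-1)/\tau}\le4\cdot2^{-k/\tau}$. Here we used $\tau\ge H\ge2$. Set
\[
\phi(1,\xi)=(1,0),\quad\phi(2,\xi)=(0,\sqrt\mu),\quad r(b,\xi)=\xi\,\mathbf 1\{b=1\},\quad r_{\rm stop}=0,\quad\theta_0=(0,1).
\]
Then $\theta^*=0$, $\sigma=1$ and $\lambda=\mu/2$, so $\cM(\mu)\in\cP(H,\tau)$.

Let $q_t$ and $v_t$ be the values of $Q_{\theta_t}$ in phases $1$ and $2$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Err\ge\tfrac12(\E\hat v)^2,\qquad\hat v=\sum_tw_tv_t .
\end{equation}
Define the clock $m_t=\sum_{j<t}\eta_j$. For an interval $I$, let $n(I)$ be the number of indices $0\le j<T$ with $m_j\in I$.

\begin{lemma}[Bias for arbitrary stepsizes]\label{lem:bias}
Let the steps be deterministic and in $[0,1/2]$, and let $M=\lceil1/\mu\rceil$. For every $t\le T$ we have $v_t\ge0$, and the following hold.
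\begin{enumerate}
\item[(a)] If $m_t<6HM$, then $\E v_t\ge c\sqrt\mu$.
\item[(b)] If $m_t\ge6HM$, and $I$ is either $[m_t-6HM,\,m_t-3HM)$ or $[m_t-3HM,\,m_t)$, then
\[
\E v_t\ge cH\bigl(1+\mu\,n(I)/\tau\bigr)^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The target in phase $2$ is nonnegative, so $v_t\ge0$. For $a\in\{1,2\}$ put
\[
\kappa_t^a=\mathbf 1\{b_t=a\}\bigl(1-\gamma\mathbf 1\{b_{t+1}=a\}\bigr)\in[0,1].
\]
Its conditional mean given $x_0,\dots,x_t$ is at most $2/H$. The updates satisfy
\begin{align}
q_{t+1}&\ge(1-\eta_t\kappa^1_t)\,q_t+\eta_t\mathbf 1\{b_t=1\}\,\xi_t,\label{eq:q}\\
v_{t+1}&=(1-\mu\eta_t\kappa^2_t)\,v_t+\gamma\mu\eta_t\mathbf 1\{b_t=2,\ b_{t+1}=1\}\,q_t^+,\label{eq:v}
\end{align}
with $q_0=0$ and $v_0=\sqrt\mu$. We will use $1-y\ge e^{-2y}$ on $[0,1/2]$.

\emph{Step 1: the first coordinate fluctuates.}
By \eqref{eq:q},
\[
q_t\ge X_t:=\sum_{j<t}A_j\xi_j,\qquad A_j=\eta_j\mathbf 1\{b_j=1\}\prod_{j<i<t}(1-\eta_i\kappa_i^1).
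\]
The weights $A_j$ are nonnegative and depend only on the phases. Suppose $m_t\ge H$. Let $\ell_t$ be the least $\ell$ with $m_t-m_{t-\ell}\ge H$, and let $\mathcal W=\{t-\ell_t,\dots,t-1\}$.

The times at which the sign is redrawn cut the trajectory into blocks that carry independent uniform signs. Let $N$ be the number of blocks that meet $\mathcal W$, so $\E N\le1+\ell_t/\tau$. Khintchine's inequality \citep{szarek} states that $\E|\sum_r a_r\epsilon_r|\ge(\sum_ra_r^2/2)^{1/2}$ for independent uniform signs $\epsilon_r$. Apply it given the phases and the blocks. Then use Cauchy--Schwarz over the $N$ blocks, and Jensen's inequality in $N$. Since $X_t$ is conditionally symmetric, this gives
\[
\E[q_t^+\mid\text{phases}]\ge c\,\psi_t\sum_{j\in\mathcal W}A_j,\qquad\psi_t=(1+\ell_t/\tau)^{-1/2}.
\]

The indices with $t-j<H$ carry step mass at most $H/2$. So the indices $j\in\mathcal W$ with $t-j\ge H$ carry mass at least $H/2$. For such $j$, the event $E_j=\{b_j=1,\ b_t=2\}$ has probability $\frac14(1-\gamma^{t-j})\ge\frac17$. Also $\sum_{j<i<t}\eta_i<H$, and so
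\[
\E\Bigl[\sum_{j<i<t}\eta_i\kappa_i^1\Bigm|E_j\Bigr]\le7\cdot\frac2H\cdot H=14 .
\]
Jensen's inequality gives $\E[\mathbf 1\{b_t=2\}A_j]\ge\eta_je^{-28}/7$. Summing over these $j$,
\begin{equation}\label{eq:fluct}
\E\bigl[\mathbf 1\{b_t=2\}\,q_t^+\bigr]\ge cH\psi_t .
\end{equation}
We set $\psi_t=0$ when $m_t<H$, so that \eqref{eq:fluct} holds for all $t$.

\emph{Step 2: the second coordinate accumulates the bias.}
Unroll \eqref{eq:v}. A switch from phase $2$ to phase $1$ has conditional probability $1/(2H)$. Given $x_0,\dots,x_{j+1}$, Jensen's inequality shows that $\prod_{j<i<t}(1-\mu\eta_i\kappa_i^2)$ has mean at least $e^{-4\mu(m_t-m_j)/H}$. The product that multiplies $v_0$ is bounded in the same way. With \eqref{eq:fluct} and $\gamma\ge1/2$,
\begin{equation}\label{eq:star}
\E v_t\ge\sqrt\mu\,e^{-4\mu m_t/H}+c\mu\sum_{j<t}\eta_j\psi_j\,e^{-4\mu(m_t-m_j)/H}.
\end{equation}
Since $1\le\mu M\le2$, part (a) follows from the first term.

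\emph{Step 3: counting steps.}
For (b), split $I$ into $M$ half-open intervals $I_1,\dots,I_M$ of length $3H$. Consider the indices $j$ whose clock lies in the last third of $I_i$. They satisfy $j<t$ and carry step mass at least $H-\frac12\ge H/2$. For each of them $m_{j-\ell_j}\ge m_j-H-\frac12$, so $m_{j-\ell_j}\in I_i$ and hence $\ell_j\le n(I_i)$. The corresponding exponential in \eqref{eq:star} is at least $e^{-48}$. By convexity,
\[
\E v_t\ge c\mu H\sum_{i=1}^M\Bigl(1+\frac{n(I_i)}\tau\Bigr)^{-1/2}\ge c\mu MH\Bigl(1+\frac{n(I)}{M\tau}\Bigr)^{-1/2}.
\]
This proves (b), because $\mu M\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We apply Lemma~\ref{lem:bias} conditionally on the steps and weights. Put $\Lambda=T/(H^2\tau)$.

\emph{(i)} Since $n(I)\le T$, both cases of the lemma give $\E v_t\ge c\min\{\mu,1/(\mu\Lambda)\}^{1/2}$ for every $t$. Choose $\mu=\min\{1,\max\{2\lambda_0,\Lambda^{-1/2}\}\}$ and use \eqref{eq:jensen}.

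\emph{(ii)} Let $J=1+\lfloor\frac14\log_2\Lambda\rfloor$, so that $J\le\sqrt\Lambda$. For $0\le i<J$ put
\[
\mu_i=2^{-i},\qquad\beta_i=\sqrt{J/(\mu_i\Lambda)} .
\]
Since $\mu_i\ge\Lambda^{-1/4}$, we have $\beta_i^2\le\mu_i\le1$. Write $v_t^{(i)}$ for $v_t$ in $\cM(\mu_i)$.

Fix the steps and a time $t$. The intervals $[m_t-6H2^i,\,m_t-3H2^i)$ are disjoint, so at least half of them have $n(I)\le2T/J$. For each such $i$, either case of the lemma gives $\E v_t^{(i)}\ge c\beta_i$. Therefore
\[
\frac1J\sum_{i<J}\frac{\E v_t^{(i)}}{\beta_i}\ge c .
\]
Average this over $t$ with the weights $w_t$, and then over the randomness of the rule. It follows that $\E\hat v^{(i)}\ge c\beta_i$ for some $i$. By \eqref{eq:jensen}, the error on $\cM(\mu_i)$ is at least $cJ/(\mu_i\Lambda)$, which is the claim.

\emph{(iii)} Take $\mu=1$. An interval of length $3H$ has $n(I)\le1+3H/\eta_{\min}$. Both cases of the lemma then give $\E v_t\ge c\min\{1,H\tau\eta_{\min}\}^{1/2}$, and \eqref{eq:jensen} applies.\qed

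\section{Deterministic Stepsizes: Proof of Theorem~\ref{thm:det}}\label{app:det}

We may assume that $\Gamma\le H^{1/6}$ and that $H$ exceeds a large universal constant, since otherwise there is nothing to prove. Each lower bound below uses only $\E\hat\theta$. Because the steps are deterministic, we may replace the weights by their means. Put $\varepsilon=\sqrt{\tau/T}$, so that $1/\varepsilon\ge\tau H^{11/2}$.

\paragraph{Step 1: the weight sits near few clock values.}
On $\cM(1)$, the fast bound and \eqref{eq:jensen} give $\sum_tw_t\E v_t\le2\sqrt\Gamma H\varepsilon$. So the times with $\E v_t\le8\sqrt\Gamma H\varepsilon$ carry weight at least $3/4$.

Take such a time with $m_t\ge6H$, and let $I=[m_t-3H,m_t)$. Lemma~\ref{lem:bias}(b) gives $1+n(I)/\tau\ge cT/(\Gamma\tau)$. Since $T/(\Gamma\tau)$ is large, $n(I)\ge cT/\Gamma$. At most $C\Gamma$ intervals with this property can be disjoint. By taking a maximal disjoint family, and adding $[0,6H]$, we cover the clocks of all these times with $C\Gamma$ intervals of length $6H$.

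\paragraph{Step 2: the weight avoids large clock values.}
Let $A\ge1$ be a universal constant to be chosen. Set
\[
\mu=\frac{H\varepsilon}{A\Gamma}\le1,\qquad B=\frac{12H}\mu=\frac{12A\Gamma}\varepsilon .
\]
On $\cM(\mu)$, the robust bound gives $\sum_tw_t\E v_t\le\sqrt{2\Gamma H\varepsilon}$. For large $H$ we have $\mu T/\tau=H/(A\Gamma\varepsilon)\ge1$. Whenever $m_t\ge B$, Lemma~\ref{lem:bias}(b) with $n(I)\le T$ then gives $\E v_t\ge c\sqrt{A\Gamma H\varepsilon}$. Choose $A$ so large that these times carry weight at most $1/4$.

Combining the two steps, there is a set $\mathcal T$ of times with weight at least $1/2$ whose clocks are below $B$ and lie in $C\Gamma$ intervals of length $6H$.

\paragraph{Step 3: a problem whose error arrives with a delay.}
Take the states $0,1,\dots,H$, with these transitions:
\begin{itemize}
\item from $0$, stay with probability $\gamma$ and otherwise move to $1$;
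\item from $1\le i<H$, move to $i+1$ with probability $\gamma$ and otherwise move to $0$;
\item from $H$, move to $0$.
\end{itemize}
Every state moves to $0$ with probability at least $1/H$. The distance of $Z_k$ from stationarity is therefore at most $\gamma^{k-1}\le4\cdot2^{-k/\tau}$. The stationary law satisfies $D(0)\ge1/2$ and $D(i)=D(0)\gamma^{i-1}/H$ for $i\ge1$.

All rewards, including $r_{\rm stop}$, are zero. Thus $\theta^*=0$ and $\sigma=0$. Let $\nu=H/(4B)$, and let $\phi(i)$ be $a_i>0$ times the $i$th coordinate vector, where
\[
a_0^2D(0)(1-\gamma^2)=\nu,\qquad a_i^2D(i)=\nu\quad(i\ge1).
\]
Since $\gamma^H\ge1/4$, every $a_i^2$ lies in $[\nu H/2,\,8\nu H]$. Moreover $\nu H=H^2/(4B)$ is small, so $\phi_\infty\le1$. The problem lies in $\cP(H,\tau)$ for every unit vector $\theta_0$.

We will take $\theta_0$ with nonnegative coordinates. All targets are nonnegative, so the iterates and the flow stay nonnegative. The values $V_i(s)=Q_{\Psi_s\theta_0}(i)$ along the flow satisfy
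\[
\dot V_0=\nu\Bigl(\frac\gamma{1+\gamma}V_1-V_0\Bigr),\qquad\dot V_i\ge\nu(\gamma^2V_{i+1}-V_i)\quad(1\le i<H),\qquad\dot V_H\ge-\nu V_H .
\]
Multiply by $e^{\nu s}$ and integrate from $i=H$ down to $i=0$. Since $\gamma^{2H}\ge1/16$ and the $a_i$ are comparable,
\begin{equation}\label{eq:pulse}
(\Psi_s\theta_0)(0)\ge c\sum_{i=0}^He^{-\nu s}\frac{(\nu s)^i}{i!}\,\theta_0(i).
\end{equation}

\paragraph{Step 4: timing the error.}
Define
\[
p(i)=\sum_{t\in\mathcal T}w_t\,e^{-\nu m_t}\frac{(\nu m_t)^i}{i!}\quad(0\le i\le H),\qquad\theta_0=\frac p{\norm p}.
\]
For $t\in\mathcal T$, the Poisson means $\nu m_t$ are at most $H/4$ and lie in $C\Gamma$ intervals of length $6H\nu\le1$. By Chebyshev's inequality, each of these Poisson laws puts mass at least $3/4$ within $\sqrt H$ of its mean, and all such points are at most $H$. So $p$ has mass at least $3/8$ on a set of at most $C\Gamma\sqrt H$ integers. By Cauchy--Schwarz,
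\[
\norm p^2\ge\frac c{\Gamma\sqrt H}\ge\frac cH .
\]
By \eqref{eq:pulse}, $\sum_{t\in\mathcal T}w_t(\Psi_{m_t}\theta_0)(0)\ge c\norm p$.

It remains to pass from the flow to the iterates. This problem has Lipschitz constant at most $L'=16\nu H=4H^2/B$, and with this constant $G(\theta_0)=L'$. Since $B\ge1/\varepsilon\ge\tau H^{11/2}$, we have $\tau BL'^2\le16H^{-3/2}$. Lemma~\ref{lem:track} with $\beta=1/2$ therefore applies, and gives
\[
\E\norm{\theta_t-\Psi_{m_t}\theta_0}^2\le CH^{-3/2},\qquad t\in\mathcal T .
\]
For large $H$ this is negligible compared with $\norm p^2$. The times outside $\mathcal T$ contribute nonnegative terms to $\hat\theta(0)$, so $\E\hat\theta(0)\ge c\norm p$. Hence
\[
\Err\ge D(0)\,a_0^2\bigl(\E\hat\theta(0)\bigr)^2\ge c\,\frac{H^2}B\cdot\frac1{\Gamma\sqrt H}\ge\frac{cH^{3/2}\varepsilon}{\Gamma^2}.
\]
The robust bound says that $\Err\le\Gamma H\varepsilon$. Thus $\Gamma^3\ge c\sqrt H$.\qed

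\section{A Schedule That Does Not Use the Mixing Time}\label{app:free}

For TD(0) and optimal stopping, the state in the target is the state that is updated next. This produces a telescoping sum along every trajectory, in the spirit of the worst-case analysis of \citet{schapire}.

\begin{theorem}\label{thm:free}
Consider TD(0) or Q-learning for optimal stopping, with $L=2\phi_\infty^2$. Use the schedule \eqref{eq:schedule} with $\eta=1/(64L\sqrt T)$. If $T\ge4\tau^2$, then
\[
\E\rho(\theta_T,\theta^*)^2\le CR^2\min\Bigl\{\frac{L\tau^{3/2}\log T}{\sqrt T},\ \frac{L^2\tau^2\log^2T}{\omega T}\Bigr\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: stability.}
Condition on the multipliers. Let $e_t=\theta_t-\theta^*$ and $X=\max_{t\le T}\E\norm{e_t}^2$. Put
\[
q_t=\phi(x_t)^\top e_t,\qquad q_t'=\phi(x_{t+1})^\top e_t,\qquad\Delta_t=Y(\theta_t,Z_t)-Y(\theta^*,Z_t)-q_t .
\]
Then $g(\theta_t,Z_t)=g(\theta^*,Z_t)+\Delta_t\phi(x_t)$. Both targets satisfy $|\Delta_t+q_t|\le|q_t'|$, so $2\Delta_tq_t\le q_t'^2-q_t^2-\Delta_t^2$. Moreover,
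\[
q_t'^2-q_{t+1}^2\le2|q_t'|\,|q_{t+1}-q_t'|\le\eta_tG(\theta_t)^2 .
\]
Expanding the square gives
\begin{equation}\label{eq:path}
\norm{e_{t+1}}^2\le\norm{e_t}^2+\eta_t(q_{t+1}^2-q_t^2)-\eta_t\Delta_t^2+2\eta_t\ip{e_t}{g(\theta^*,Z_t)}+2\eta_t^2G(\theta_t)^2 .
\end{equation}
Sum over $t<m$ and take expectations. The steps are non-increasing, so summation by parts bounds the terms in $q$ by $\eta\phi_\infty^2X=\eta LX/2$.

For the noise term, use the functions $u_{t,\theta^*}$ from the proof of Lemma~\ref{lem:track}. By \eqref{eq:poisson} they are bounded by $\zeta=16\tau\eta\sigma$. The Poisson equation gives
\begin{align*}
\E\sum_{t<m}\eta_t\ip{e_t}{g(\theta^*,Z_t)}
&=\E\ip{e_0}{u_{0,\theta^*}(Z_0)}+\sum_{t<m}\E\ip{e_{t+1}-e_t}{u_{t+1,\theta^*}(Z_{t+1})}\\
&\le\zeta R+\zeta\sum_{t<m}\eta_t\bigl(\sigma+\phi_\infty\E|\Delta_t|\bigr).
\end{align*}
Since $2\zeta\phi_\infty|\Delta_t|\le\Delta_t^2+\zeta^2L/2$, the negative term in \eqref{eq:path} absorbs $\Delta_t$. We obtain
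\[
X\le R^2+\tfrac12\eta LX+2\zeta R+\eta T\bigl(2\zeta\sigma+\tfrac12\zeta^2L\bigr)+4\eta^2T(\sigma^2+L^2X).
\]
Here $\sigma\le LR$, $\zeta\le R/8$ and $\eta T\zeta L\le\tau R/256$. The coefficient of $X$ on the right is below $1/2$. Hence $X\le C\tau R^2$, and $\E G(\vartheta_k)^2\le C\tau L^2R^2$ for every $k$.

\emph{Step 2: the rates.}
Let $k_0=\lceil\log_4\tau\rceil$, which is less than $K$. For $k>k_0$ we have $64L\alpha_k\sqrt{\tau T}\le1/2$, so \eqref{eq:dev} holds. By Step 1, so does \eqref{eq:rhok}, with $\tau R^2$ in place of $R^2$.

Start the decomposition \eqref{eq:fan} at stage $k_0$. By the argument for \eqref{eq:sum}, the stages $k>k_0$ contribute at most
\[
C\tau^2L^2R^2\min\Bigl\{\frac1{L\sqrt{\tau T}},\ \frac K{\omega T}\Bigr\}
\]
to the mean-square error. For the first term, apply Lemma~\ref{lem:random} to $(\vartheta_{k_0},\theta^*)$ with $h=h_{k_0+1}\ge c\sqrt{T/\tau}/(LK)$. It contributes at most $C\tau R^2\min\{1/h,\ 1/(\omega h^2)\}$. Adding the two bounds proves the theorem.
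\end{proof}

\end{document}
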